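# Sharp Coarse Space Dimension for Two-Level Time-Parallel Preconditioners in Heat Equation Control with Localized Tracking

Claude

*Autonomous unpublished manuscript*

**Summary.** We study block diagonal preconditioners for optimal control of the heat equation on the unit cube in dimension $d\le3$. The tracking weight equals $1$ on a proper Lipschitz subdomain and $\delta\in(0,1]$ elsewhere. For the evolution block we allow every symmetric positive definite preconditioner which, apart from a coarse correction, couples only times at most $b$ apart. Put $L=\min\{\log(1/\delta),1/b\}$. For small $b$, and for mesh size $h$ and time step $\tau$ with $h^2+\tau\le c\,\delta b^2$, the smallest coarse space giving a bounded condition number has dimension of order $b^{-1-d/2}+(L/b)^{(d+1)/2}$. If $\delta\le e^{-1/b}$, the best condition number falls from $e^{\Theta(1/b)}$ to at most $1+e^{-1/b}$ as the coarse dimension passes through the order $b^{-d-1}$. We also obtain lower bounds on parareal sweeps and on worst-case MINRES iteration counts.

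## 1 Introduction

In this paper, we ask how far the spectral equivalence theorem of Schaerer, Mathew and Sarkis [12] can be extended. These authors reduce an "all at once" discretization of a parabolic control problem to a saddle point system with leading block $EK^{-1}E^T$, where $E$ is the evolution matrix and $K$ contains the tracking weight. They precondition this block by replacing $E^{-1}$ with $n$ parareal sweeps on $\hat k$ time intervals; see also [9]. Their problem is posed for any symmetric positive definite weight, but their proof uses the mass matrix, which is diagonalized together with the elliptic operator.

We take instead a weight equal to $1$ on a subdomain $\omega$ and to $\delta$ outside it. The reduced Hessian remains well conditioned as $\delta\to0$, so one might expect some time-parallel preconditioner of similar size to remain effective.

Gratton, Gürol, Simon and Toint [5] observed that an ill-conditioned weight can spoil a factored preconditioner, and gave an upper bound and a $2\times2$ example. Tight convergence bounds for parareal with a given coarse propagator appear in [14], and low-rank coarse propagators are analyzed in [4]. Scalability of time domain decomposition for control is studied in [2, 8]. We know of no earlier lower bound for this problem that covers all local solvers and all coarse spaces, including those adapted to the weight.

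We prove such a bound for the heat equation on a cube, on sufficiently fine meshes, and show that it is attained. Suppose that the local problems have length of order $1/\hat k$. For $\delta=1$, the necessary and sufficient coarse dimension has order $\hat k^{1+d/2}$. For $\delta\le e^{-\hat k}$ it has order $\hat k^{d+1}$, and below a fixed fraction of this value the condition number is exponential in $\hat k$. It is also exponential for a coarse space with full spatial resolution and fewer than $c\hat k^2$ temporal basis functions. The results concern the block $EK^{-1}E^T$, not other formulations of the optimality system, and they measure coarse dimension rather than arithmetic cost.

Two ideas are borrowed. Heat released away from $\omega$ is almost invisible there for a short time, which is the basis of Miller's lower bound on the cost of null controls [10]. We need a space of such sources, of optimal dimension, that become visible later. For the upper bound we compress a local transfer operator, as in [1, 13, 4], and the new step is to count its singular values in the weighted norm.

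The discrete problem is set up in § 2. Lower bounds are proved in § 3 and matching upper bounds in § 4. MINRES is treated in § 5.

## 2 The control problem with localized tracking

Let $\Omega=(0,1)^d$ with $d\le3$, and let $\omega\subset\Omega$ be a nonempty Lipschitz domain with $\bar\omega\ne\bar\Omega$. Let $w=1$ on $\omega$ and $w=\delta\in(0,1]$ elsewhere. For $r>0$ we minimize
$$\frac12\int_0^1\!\!\int_\Omega\left(w\,(y-y_*)^2+r\,u^2\right)dx\,dt\qquad\text{subject to}\qquad y_t-\Delta y=u,$$
with given initial data and homogeneous Dirichlet conditions. There is no terminal cost. Positive constants $c,C$ depend only on $d$, $\omega$ and any parameters shown as subscripts.

Let $V_h$ be the piecewise linear finite element space on a quasi-uniform mesh, with $L^2$ projection $P_h$. In an $L^2$-orthonormal basis, let $A$ be the negative definite discrete Laplacian and $Q$ the matrix of the form $\int wyz$. Put $t_l=l\tau$, where $1/\tau$ is an integer, and $\Phi=(I-\tau A)^{-1}$.

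We identify a block vector $\mathbf z$ with the function equal to $z_l$ on $(t_{l-1},t_l]$, and use the inner product of $\mathcal H=L^2((0,1)\times\Omega)$. The orthogonal projection of $\mathcal H$ onto block vectors is $\Pi$. Define
$$(E\mathbf z)_l=\frac{z_l-z_{l-1}}\tau-Az_l\quad(z_0=0),\qquad K=I\otimes Q,\qquad\|z\|_K^2=\iint wz^2 .$$
Up to scaling, the saddle point matrix of [12] is
$$\mathcal A=\begin{bmatrix}EK^{-1}E^T&N\\N^T&-G\end{bmatrix},\tag{1}$$
where $G=rI$ and the control matrix $N$ is block diagonal in time, with $\|N\|\le1$. Since $\|E^{-1}\|\le1$, for every $\delta$ we have
$$G\le G+N^TE^{-T}KE^{-1}N\le\mu G,\qquad\mu=1+1/r.\tag{2}$$

For a symmetric positive definite $\mathcal M$, let $\kappa(\mathcal M)=\gamma_{\max}/\gamma_{\min}$, with the best constants in
$$\gamma_{\min}\|E^{-1}\mathbf v\|_K^2\le(\mathbf v,\mathcal M\mathbf v)\le\gamma_{\max}\|E^{-1}\mathbf v\|_K^2 .\tag{3}$$
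We have lumped $K$ in time. Using the piecewise linear temporal mass matrix instead changes $\kappa(\mathcal M)$ by a factor of at most $6$.

Let $S(t)$ be the Dirichlet heat semigroup, let $\chi_X$ denote the indicator of $X$, and put $\varepsilon=h^2+\tau$. We use three known estimates in $L^2(\Omega)$:
$$\|\Phi^lP_h-S(t_l)\|\le C\varepsilon/t_l,\tag{4}$$
$$\|\chi_XS(t)\chi_Y\|\le e^{-\operatorname{dist}(X,Y)^2/(4t)},\tag{5}$$
$$\|S(t)f\|\le e^{C/t}\,\|S(\cdot)f\|_{L^2((0,t)\times\omega)}\qquad(0<t\le1).\tag{6}$$
These are the nonsmooth data error bound [15, Ch. 7], the Davies–Gaffney inequality [3], and the observability inequality [7, 11]. The last passes from the flat torus to the cube by odd reflection.

Let $\mathcal Sv(t)=\int_0^tS(t-s)v(s)\,ds$. By (4) and $\|S'(t)\|\le1/t$, the time kernels of $E^{-1}\Pi$ and $\mathcal S$ differ in norm by at most $C\min\{1,\varepsilon/|t-s|\}$. The Schur test gives
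$$\|E^{-1}\Pi-\mathcal S\|\le C\sqrt\varepsilon .\tag{7}$$

## 3 Lower bounds for preconditioners of $EK^{-1}E^T$

We first examine the parareal preconditioner, and then a general class of two-level methods.

Let $\Delta T=1/\hat k=J\tau$ and $T_k=k\Delta T$. The fine and coarse propagators are $\mathcal F=\Phi^J$ and $\mathcal G=(I-\Delta TA)^{-1}$. As in [12], $E_n^{-1}$ consists of $n$ sweeps from zero coarse values, followed by fine solves on the intervals $(T_k,T_{k+1}]$. If $E\mathbf z=\mathbf v$, the coarse errors satisfy
$$e_{k+1}^{n+1}=\mathcal Ge_k^{n+1}+(\mathcal F-\mathcal G)e_k^n,\qquad e_0^n=0,\qquad e_k^0=z(T_k).\tag{8}$$

**Proposition 1.** *If $\hat k\ge C$, $J\ge2$ and $1\le n\le\hat k-2$, then*
$$\liminf_{h\to0}\kappa(E_n^{-T}KE_n^{-1})\ge c^n/\delta .$$

*Proof.* If $\mathbf z$ vanishes at all coarse points, then $E_n^{-1}E\mathbf z=\mathbf z$. Hence $\gamma_{\min}\le1$.

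Next let $\mathbf z$ equal $\psi$ at the time level $T_1$ and vanish elsewhere. By (8), the value of $E_n^{-1}E\mathbf z$ at $T_{n+2}$ is $\pm f(-\Delta TA)\psi$, where
$$f(s)=(1+s/J)^{-J}\left((1+s)^{-1}-(1+s/J)^{-J}\right)^n .$$
We have $0\le f(s)\le4(1+s)^{-2}$ for $s\ge0$, and $f\ge27^{-n-1}$ on $[1,2]$. As $h\to0$ the discrete resolvents converge, so $f(-\Delta TA)P_h$ tends to the operator with kernel
$$F(x,y)=\sum_jf(\lambda_j\Delta T)\phi_j(x)\phi_j(y).$$
Here $(\lambda_j,\phi_j)$ are the sine eigenpairs of $-\Delta$.

Fix $x_0\in\partial\omega\cap\Omega$. The local Weyl law $\sum_{\lambda_j\le\lambda}\phi_j(x_0)^2\sim c\lambda^{d/2}$ gives $F(x_0,x_0)\ge c_1^n\Delta T^{-d/2}$ for $\hat k\ge C$. Let $B$ be the ball about $x_0$ of radius $\eta\sqrt{\Delta T}$. Since $|\phi_j|\le C$, $|\phi_j(x)-\phi_j(x_0)|\le C\lambda_j^{1/4}|x-x_0|^{1/2}$ and $d\le3$, the oscillation of $F$ on $B\times B$ is at most $C\eta^{1/2}\Delta T^{-d/2}$.

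With $\eta=c\,c_1^{2n}$ we therefore have $F\ge\frac12c_1^n\Delta T^{-d/2}$ on $B\times B$. Taking $\psi=P_h\chi_{B\setminus\omega}$ yields
$$\liminf_{h\to0}\gamma_{\max}\ge\frac{c_1^{2n}}{4\delta\,\Delta T^{d}}\,|B\cap\omega|\,|B\setminus\omega|\ge c^n/\delta.\qquad\square$$

Thus, for large $\hat k$, no number of sweeps $1\le n\le\hat k-2$ gives a bound uniform in $h$ and $\delta$. We now allow arbitrary local solvers and coarse spaces.

**Definition.** A symmetric positive definite $\mathcal M$ has *reach $b$ and coarse space $V_0$* if
$$(\mathbf u,\mathcal M\mathbf v)=(\mathbf u,\mathcal M_b\mathbf v)\qquad\text{for all }\mathbf u,\mathbf v\perp V_0,$$
for some matrix $\mathcal M_b$ whose $(l,l')$ block vanishes when $|t_l-t_{l'}|>b$.

The definition covers additive and balancing two-level Schwarz methods on time intervals of length at most $b$, with any local and coarse solvers. It also covers parareal with a coarse propagator of rank $m_c$, with $b=(n+1)\Delta T$ and $\dim V_0\le n\hat km_c$. In that case $V_0^\perp$ is the space on which all coarse corrections vanish.

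For $0<b\le1$ set
$$L=\min\{\log(1/\delta),\,1/b\},\qquad D(b,\delta)=b^{-1-d/2}+(L/b)^{(d+1)/2}.\tag{9}$$

We test (3) with sources that are cancelled a short time after they act. Extend all functions by zero to negative times. Call $v\in\mathcal H$ a *comb* if its time support lies in
$$\Theta=[0,\tfrac12]\cap\bigcup_{\nu\ge0}[6\nu b,\,6\nu b+b].$$
Put $v^+(t)=S(3b)v(t-3b)$. Then
$$\mathcal S(v-v^+)(t)=\int_0^{3b}S(s)v(t-s)\,ds=:\mathcal S_bv(t).$$

**Lemma 1.** *Let $\mathcal M$ have reach $b$ and coarse space $V_0$, with $\tau<b\le1/6$. If $v$ is a comb with $\|v\|=1$ and $v,v^+\perp V_0$, then*
$$\sqrt{\kappa(\mathcal M)}\ge\frac{\|\mathcal Sv\|_K-C\sqrt\varepsilon}{\|\mathcal S_bv\|_K+C\sqrt\varepsilon}.$$

*Proof.* The vectors $\mathbf v=\Pi v$ and $\mathbf v^+=\Pi v^+$ are orthogonal to $V_0$, and their nonzero time levels are at least $2b-\tau>b$ apart. Hence $(\mathbf v,\mathcal M\mathbf v^+)=0$, and
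$$\gamma_{\min}\|E^{-1}\mathbf v\|_K^2\le(\mathbf v,\mathcal M\mathbf v)\le(\mathbf v-\mathbf v^+,\mathcal M(\mathbf v-\mathbf v^+))\le\gamma_{\max}\|E^{-1}(\mathbf v-\mathbf v^+)\|_K^2 .$$
Now apply (7). $\square$

The main step is to construct many combs that lie away from $\omega$ but are eventually seen in $\omega$.

**Lemma 2.** *Let $M\ge C$ be a multiple of $3$, and let $p\ge1$ be an integer. Put $T=Mb$ and $\ell=\sqrt{pT}$, and assume $\ell^2\le1/M$. There is a space of combs $U=U_t\otimes U_x$, supported at distance at least $\ell$ from $\omega$, with*
$$\dim U_t\ge c_M\,p/b,\qquad\dim U_x\ge c_M\,(p/b)^{(d-1)/2}.$$
*It has a subspace $U'$ of at least half its dimension on which*
$$\|\chi_\omega\mathcal Sv\|\ge TM^{-C_*p}\|v\| .$$
*The constant $C_*$ depends only on $d$ and $\omega$.*

*Proof. Step 1: sources and observation points.* Since $\omega$ is Lipschitz, there are a compact piece $\Gamma\subset\partial\omega\cap\Omega$ and a constant $C_0$ with the following properties for large $M$.

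- The set $\Gamma$ contains at least $c(M^{1/4}\ell)^{1-d}$ points $\xi$ at mutual distances at least $M^{1/4}\ell$.
- Each ball $B(\xi,C_0\ell)$ contains two balls of radius $4\ell$, one in $\Omega\setminus\omega$ and one in $\omega$.

We call the balls $B(\xi,C_0\ell)$ patches. As $M^{1/4}\ell\le M^{-1/4}$, they lie at distance at least $M^{1/4}\ell$ from $\partial\Omega$ when $M$ is large.

In each patch choose Cartesian coordinates in which the exterior ball has center $0$ and the interior ball has center $(a\ell,0)$. Then $8\le a\le2C_0$. For $i,j\in\{0,\dots,p-1\}$ and $k,m\in\{0,\dots,p-1\}^{d-1}$, define
$$y_m=\ell\Big(0,\frac mp\Big),\qquad x_{ik}=\ell\Big(\sqrt{a^2+\frac ip-\frac{|k|^2}{p^2}},\ \frac kp\Big),$$
$$\sigma_j=1+\frac j{2Mp},\qquad s_j=T-\frac T{\sigma_j}.$$
For $d=1$ the indices $k,m$ are absent. The sources are at $(s_j,y_m)$ and the observations at $(T,x_{ik})$.

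The points $y_m$ and $x_{ik}$ lie within $2\ell$ of the respective centers and are at least $c\ell/p$ apart. The times $s_j$ lie in $[0,b/2]$ and are at least $T/(8Mp)$ apart.

*Step 2: one patch.* For the free heat kernel $g(t,x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$ we have
$$g(T-s_j,x_{ik}-y_m)=T^{-d/2}\;e^{-i\sigma_j/4}\;e^{\sigma_j\,k\cdot m/(2p)}\;\beta_{jm},$$
where $\beta_{jm}=(\sigma_j/4\pi)^{d/2}e^{-\sigma_j(pa^2+|m|^2/p)/4}\ge e^{-Cp}$. The square matrix with these entries, with rows $(i,k)$ and columns $(j,m)$, thus factors as
$$T^{-d/2}\,(Z\otimes I)\ \operatorname{diag}_j\big(Z_j^{\otimes(d-1)}\big)\ \operatorname{diag}(\beta_{jm}).\tag{10}$$
Here $Z$ is the Vandermonde matrix with nodes $e^{-\sigma_j/4}$, and $Z_j$ is the one with nodes $e^{\sigma_j\nu/(2p)}$, $0\le\nu<p$.

In each case the nodes lie in $(0,3)$, with consecutive gaps at least $1/(14Mp)$. The entries of the inverse are coefficients of Lagrange polynomials, so they are bounded by
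$$\max_\nu\frac{(56Mp)^{p-1}}{\nu!\,(p-1-\nu)!}\le(112eM)^p .$$
Hence the smallest singular value of (10) is at least $T^{-d/2}M^{-C_1p}$.

*Step 3: all patches.* Put $\eta=M^{-(C_1+2)p}$. Replace each source or observation point $(s,y)$ by the cylinder $(s,s+\eta T)\times B(y,\eta\sqrt T)$. These cylinders are disjoint for large $M$.

Form the matrix of averages of the Dirichlet heat kernel $g_\Omega$ over pairs of observation and source cylinders, using all patches. All time differences lie in $[T/2,2T]$. This matrix differs from the block diagonal matrix with blocks (10) in three ways.

- Averaging $g$ changes an entry by at most $C\eta T^{-d/2}$.
- Within a patch, the maximum principle gives $0\le g-g_\Omega\le CT^{-d/2}e^{-c\sqrt Mp}$.
- Between patches $\xi\ne\xi'$, we have $0\le g_\Omega\le g\le CT^{-d/2}e^{-|\xi-\xi'|^2/(32T)}$.

The absolute row and column sums of the difference are at most $Cp^dT^{-d/2}(\eta+e^{-c\sqrt Mp})$. For large $M$ this is below $\frac12T^{-d/2}M^{-C_1p}$, for every $p\ge1$.

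Let $\zeta$ and $\vartheta$ run through the $L^2$-normalized indicators of the source and observation cylinders. The entry $(\vartheta,\mathcal S\zeta)$ is the above average times the cylinder volume $c\,\eta^{d+1}T^{1+d/2}$. So the matrix $H_0=((\vartheta,\mathcal S\zeta))$ has smallest singular value at least $TM^{-C_2p}$.

*Step 4: all times.* Translate the cylinders by $2T\nu$, for $0\le\nu<\lfloor1/(4T)\rfloor$. The translated $\zeta$ form an orthonormal basis of a tensor product space $U$ with the stated dimensions and support. Its elements are combs, since $2T$ is a multiple of $6b$ and $s_j+\eta T\le b$.

Put $\partial_Tz(t)=z(t)-z(t-2T)$, and let $H=((\vartheta,\partial_T\mathcal S\zeta))$, using all translates. By causality, $H$ is block lower triangular with diagonal blocks $H_0$.

On the eigenmode $\lambda$, the convolution kernel of $\partial_T\mathcal S$ has squared $L^2$ norm at most
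$$2T+\frac{(1-e^{-2\lambda T})^2}{2\lambda}\le3T.$$
Also $\int\|\zeta(t)\|\,dt\le\sqrt T$. By the Minkowski and Bessel inequalities, each column of $H$ has squared norm at most $3T^2$.

Consider the singular values $\varsigma$ of $H/T$. The determinant shows that the mean of $\log\varsigma$ is at least $-C_2p\log M$. The column bound and $\log\varsigma\le\varsigma^2/2$ show that the mean of its positive part is at most $3/2$. Applying Markov's inequality to the negative part, at least half of the $\varsigma$ are at least $e^{-3}M^{-2C_2p}$.

Let $U'$ be spanned by the corresponding right singular vectors. If $v\in U$ has coefficient vector $\alpha$, then $|H\alpha|\le\|\chi_\omega\partial_T\mathcal Sv\|\le2\|\chi_\omega\mathcal Sv\|$. This proves the lemma. $\square$

The resulting bound allows a coarse space with two parts: a space $V_t$ of functions of time, carrying full spatial resolution, and an unstructured space $V_1$.

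**Theorem 1.** *There is $c>0$ with the following property. Let $0<b\le1$ and $h^2+\tau\le c\,\delta b^2$. Let $\mathcal M$ have reach $b$ and coarse space $V_0\subset V_t\otimes V_h+V_1$, where*
$$\dim V_t\le c\,L/b,\qquad\dim V_1\le c\,(L/b)^{(d+1)/2}.$$
*Then $\kappa(\mathcal M)\ge c\,e^{cL}$.*

*Proof.* Fix $M\ge9$ as in Lemma 2, so large that $M/12-C_*\log M\ge1$. Let $p=\lfloor L/M^2\rfloor$. If $p=0$, the claim follows from $\kappa\ge1$ for small $c$. Otherwise $b\le M^{-2}$ and $\ell^2=pMb\le1/M$, so Lemma 2 applies.

Write $v\in U$ as $\sum_ig_i(t)\psi_i(x)$, with $\{\psi_i\}$ a basis of $U_x$. To ensure $v,v^+\perp V_0$, it suffices that each $g_i$ and $g_i(\cdot-3b)$ be orthogonal to $V_t$, and that $v,v^+\perp V_1$. For small $c$, the number of these linear conditions is at most
$$2\dim V_t\dim U_x+2\dim V_1<\tfrac12\dim U .$$
Hence some $v\in U'$ with $\|v\|=1$ satisfies them.

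Put $\beta=b\,e^{-pM/12}$. Lemma 2 gives $\|\mathcal Sv\|_K\ge Me^p\beta$. By (5) and $\delta\le e^{-L}$,
$$\|\mathcal S_bv\|_K\le3b\left(e^{-\ell^2/(12b)}+e^{-L/2}\right)\le6\beta .$$
The mesh condition gives $C\sqrt\varepsilon\le be^{-L/2}\le\beta$. Lemma 1 now yields $\sqrt\kappa\ge(Me^p-1)/7\ge e^p$, and so $\kappa\ge e^{L/M^2}$. $\square$

*Remark 1.* Suppose that $b$ has order $1/\hat k$ and $\delta\le e^{-\hat k}$. On the meshes of Theorem 1, an additive or balancing method whose coarse level has fewer than $c\hat k^2$ temporal basis functions has $\kappa\ge ce^{c\hat k}$. This holds whatever the spatial resolution and the coarse operator.

*Remark 2.* The proof uses only $L\le\min\{\log(1/\delta),1/b\}$ and $\varepsilon\le cb^2e^{-L}$. On any mesh with $\varepsilon\le cb^2$, Theorem 1 therefore holds with $L$ replaced by $\min\{L,\log(cb^2/\varepsilon)\}$.

## 4 A preconditioner attaining the lower bound

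In this section $0<b\le1$ and $\varepsilon\le c\,\delta b^2$. Take $J=\lfloor b/(3\tau)\rfloor$, so that $\Delta T=J\tau\in[b/4,b/3]$, and let $I_k=(T_k,T_{k+1}]$. The last interval is cut off at $t=1$, which does not affect the estimates. A *free solution* on one interval is a sequence $x=(x_i)_{i=1}^J$ of the form $x_i=\Phi^ix_0$.

We define a local solver $\mathcal W$. On $I_0\cup I_1$ put $\mathcal W\mathbf v=E^{-1}\mathbf v$. For $k\ge2$, solve the discrete equation with source $\mathbf v$ on $I_{k-2}\cup I_{k-1}\cup I_k$, choosing the initial value that minimizes the $K$-norm of the solution on $I_{k-2}$. Let $\mathcal W\mathbf v$ equal this solution on $I_k$. These problems are independent of each other, and $\mathcal W^TK\mathcal W$ couples only times at most $b$ apart.

Let $P$ be the $K$-orthogonal projection onto free solutions on one interval. Let $\mathcal T$ map a free solution to its continuation two intervals later, so that $(\mathcal Tx)_i=\Phi^{2J}x_i$. The exact and local solutions differ by a free solution, and the minimization identifies this difference. Thus $\mathcal R=I-\mathcal WE$ satisfies
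$$(\mathcal R\mathbf z)|_{I_k}=\mathcal TP\,(\mathbf z|_{I_{k-2}})\quad(k\ge2),\qquad(\mathcal R\mathbf z)|_{I_0\cup I_1}=0.\tag{11}$$

**Lemma 3.** *Every free solution satisfies $\|x_J\|\le e^{C/b}\|x\|_K$. Moreover, if $a\ge1$ and $\varepsilon\le c_a\delta b^2$, there is $\mathcal T_0$ of rank at most $C_ab^{-d}$ with $\|\mathcal T-\mathcal T_0\|_K\le e^{-a/b}$.*

*Proof.* Let $i_0=\lfloor J/2\rfloor$, $f=x_{i_0}$ and $t=t_{J-i_0}\ge b/8$. Since $\|x_i\|$ is nonincreasing, $\|f\|\le C(\delta b)^{-1/2}\|x\|_K$. By (4),
$$\|x_J-S(t)f\|+\|x(t_{i_0}+\cdot)-S(\cdot)f\|_{L^2((0,t)\times\Omega)}\le C\sqrt\varepsilon\,\|f\|\le C\|x\|_K .$$
The first claim now follows from (6).

We have $(\mathcal Tx)_i=\Phi^{J+i}x_J$. Define $\mathcal T_0$ by first projecting $x_J$ onto the eigenvectors of $-A$ with eigenvalues at most $\Lambda=8(C+a)/b^2$, where $C$ is the constant just obtained. By the min-max principle there are at most $C_ab^{-d}$ of them. The mesh condition gives $\tau\Lambda\le1$, and therefore
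$$\|(\mathcal T-\mathcal T_0)x\|_K\le(1+\tau\Lambda)^{-J}\|x_J\|\le e^{-\Lambda b/8+C/b}\|x\|_K=e^{-a/b}\|x\|_K.\qquad\square$$

For larger $\delta$, the additional resolution is needed only in a layer of width about $\sqrt{Lb}$ around $\partial\omega$.

**Lemma 4.** *If $0<\theta\le1/e$ and $\varepsilon\le c_\theta\delta b^2$, there is $\mathcal T_0$ of rank at most $C_\theta\,b\,D(b,\delta)$ with $\|\mathcal T-\mathcal T_0\|_K\le\theta$.*

*Proof.* If $L=1/b$, use Lemma 3 with $a=\log(1/\theta)$. So let $L=\log(1/\delta)<1/b$.

It suffices to reach the error $C\theta$. We may also let $\mathcal T_0$ take values in $L^2(\Omega)^J$, since a final $K$-orthogonal projection onto $V_h^J$ increases neither the rank nor the error.

For a free solution, $(\mathcal Tx)_i=J^{-1}\sum_{j=1}^J\Phi^{2J+i-j}x_j$. Replace each power $\Phi^l$ by $S(t_l)$. By (4), this changes the operator by at most $C\varepsilon/(b\sqrt\delta)\le\theta$ in the $K$-norm. The new operator is $\widehat{\mathcal T}=\mathcal O\,S(\Delta T)\,\mathcal I$, where
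$$\mathcal Ix=\frac1J\sum_{j=1}^JS(t_{J-j})x_j,\qquad(\mathcal Of)_i=S(t_i)f .$$
In unweighted norms, $\|\mathcal I\|\le\Delta T^{-1/2}$ and $\|\mathcal O\|\le\Delta T^{1/2}$.

Split $\widehat{\mathcal T}$ into four blocks using $\chi=\chi_\omega$ and $\chi'=1-\chi$. For the blocks $\chi(\cdot)\chi$, $\chi'(\cdot)\chi$ and $\chi'(\cdot)\chi'$, the $K$-norm is at most the unweighted norm. In these blocks, truncate $S(\Delta T)$ to the eigenvalues $\lambda\le\log(1/\theta)/\Delta T$. This gives rank at most $C_\theta b^{-d/2}$ and error at most $3\theta$.

For the remaining block $\chi\widehat{\mathcal T}\chi'$, the $K$-norm is $\delta^{-1/2}$ times the unweighted norm. It is enough to approximate it with unweighted error $3e^{-q}$, where $q=L+\log(1/\theta)\ge1$.

Let $\varrho^2=8q\Delta T$, and let $\Sigma$ be the set of points of $\Omega$ within distance $\varrho$ of $\partial\omega$. Between $\mathcal O$ and $S(\Delta T)$ insert
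$$1=\chi_\Sigma+\chi_{\omega\setminus\Sigma}+\chi_{\Omega\setminus(\omega\cup\Sigma)} .$$
By (5), each of the last two terms contributes at most $e^{-\varrho^2/(8\Delta T)}=e^{-q}$ to the block. It remains to approximate $\chi_\Sigma S(\Delta T)$.

Divide $\Omega$ into cubes of side $1/\lceil1/\varrho\rceil$. Since $\varrho\le C_\theta$ and $\omega$ is Lipschitz, at most $C_\theta\varrho^{1-d}$ of them meet $\Sigma$. On these cubes, project onto polynomials of degree less than $p=\lceil4e^2q\rceil$ in each variable.

The sine expansion gives $\|\partial_\nu^pS(\Delta T)\|\le(p/(2e\Delta T))^{p/2}$ for each coordinate $\nu$. By Taylor's formula in each variable, the projection error is at most
$$d\,\frac{\varrho^p}{p!}\Big(\frac p{2e\Delta T}\Big)^{p/2}\le d\Big(\frac{4eq}p\Big)^{p/2}\le e^{-q}.$$
The rank is at most $C_\theta\,q^d\varrho^{1-d}\le C_\theta\,b\,((1+L)/b)^{(d+1)/2}\le C_\theta\,b\,D(b,\delta)$. $\square$

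**Theorem 2.** *Let $\gamma>1$, $0<b\le1$ and $h^2+\tau\le c_\gamma\delta b^2$. For each of the following lines there is a preconditioner $\mathcal M=\tilde E^{-T}K\tilde E^{-1}$ of reach $b$ satisfying it:*

*(a) $\dim V_0\le C_\gamma D(b,\delta)$ and $\kappa(\mathcal M)\le\gamma$;*

*(b) $V_0=\{0\}$ and $\kappa(\mathcal M)\le Cb^{-2}e^{CL}$;*

*(c) $\dim V_0\le Cb^{-d-1}$ and $\kappa(\mathcal M)\le1+e^{-1/b}$.*

*Proof.* For such $\mathcal M$ we have $\sqrt{\kappa(\mathcal M)}=\|\tilde E^{-1}E\|_K\,\|E^{-1}\tilde E\|_K$. It has reach $b$, with $V_0$ the orthogonal complement of $\ker(\tilde E^{-1}-\mathcal W)$.

Given $\mathcal T_0$, define $\mathcal R_0$ by (11) with $\mathcal T_0$ in place of $\mathcal T$. Then
$$\|\mathcal R-\mathcal R_0\|_K\le\|\mathcal T-\mathcal T_0\|_K,\qquad\operatorname{rank}\mathcal R_0\le Cb^{-1}\operatorname{rank}\mathcal T_0 .$$

(a) Take $\mathcal T_0$ from Lemma 4 and $\tilde E^{-1}=\mathcal W+\mathcal R_0E^{-1}$. Then $\tilde E^{-1}E=I-(\mathcal R-\mathcal R_0)$. Hence $\kappa\le(1+\theta)^2/(1-\theta)^2\le\gamma$ for small $\theta$.

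(b) Take $\tilde E^{-1}=\mathcal W$. By (11), $\mathcal R^j$ projects onto free solutions and continues them over $2j$ intervals. Contractivity of $\Phi$ and Lemma 3 give
$$\|\mathcal R^j\|_K\le\min\{\delta^{-1/2},e^{C/b}\}\le e^{CL}.$$
Since $\mathcal R^j=0$ for $j>C/b$, we obtain $\|I-\mathcal R\|_K\le2e^{CL}$ and $\|(I-\mathcal R)^{-1}\|_K\le Cb^{-1}e^{CL}$.

(c) Take $\mathcal T_0$ from Lemma 3 and $\tilde E^{-1}=(I-\mathcal R_0)^{-1}\mathcal W$. The rank of $\tilde E^{-1}-\mathcal W$ is at most that of $\mathcal R_0$, and
$$E^{-1}\tilde E=I+(I-\mathcal R)^{-1}(\mathcal R-\mathcal R_0).$$
By the estimate in (b), the last term has $K$-norm at most $e^{(C-a)/b}$. Choose $a$ large. $\square$

*Remark 3.* The preconditioner in (c) is organized like parareal. It solves $\tilde{\mathbf z}=\mathcal W\mathbf v+\mathcal R_0\tilde{\mathbf z}$ by independent local problems and one sequential recursion with $O(b^{-d})$ unknowns per interval. Its local problems are weighted least squares problems, whose cost we do not estimate.

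We can now determine the optimal coarse dimension.

**Theorem 3.** *Let $\gamma>1$, $b\le c_\gamma$ and $h^2+\tau\le c_\gamma\delta b^2$. Among all $\mathcal M$ of reach $b$ with $\kappa(\mathcal M)\le\gamma$, the least dimension of a coarse space lies between $c_\gamma D(b,\delta)$ and $C_\gamma D(b,\delta)$.*

*Proof.* The upper bound is Theorem 2(a). For the lower bound, we first show that $\dim V_0\ge c_\gamma b^{-1-d/2}$.

Let $T=6Mb$, with $M$ a large integer. If $T$ is small, $(0,\frac12)\times\omega$ contains at least $cT^{-1-d/2}$ disjoint boxes of the form $(\nu T,\nu T+T)\times(\text{cube of side }\sqrt T)$. Place in each box a rescaled copy of a fixed smooth, compactly supported bump.

For $\varphi$ in the span of these bumps, $\|(\partial_t+\Delta)\varphi\|\le C\|\varphi\|/T$. The comb $v=\chi_\Theta\varphi$ satisfies $\|v\|^2\ge\|\varphi\|^2/12$ for large $M$. Integration by parts gives
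$$\|v\|^2=(v,\varphi)=-(\mathcal Sv,(\partial_t+\Delta)\varphi)\le CT^{-1}\|\mathcal Sv\|_K\|v\| .$$
Thus $\|\mathcal Sv\|_K\ge cMb\|v\|$, whereas $\|\mathcal S_bv\|_K\le3b\|v\|$.

If $2\dim V_0$ were less than the number of boxes, some such $v\neq0$ would satisfy $v,v^+\perp V_0$. Lemma 1 would then give $\sqrt\gamma\ge(cM-1)/4$, which fails for $M$ large in terms of $\gamma$. This proves the claim.

If $ce^{cL}>\gamma$, with the constant of Theorem 1, that theorem also gives $\dim V_0>c(L/b)^{(d+1)/2}$. Otherwise $L\le C_\gamma$, and $D(b,\delta)\le C_\gamma b^{-1-d/2}$. $\square$

*Remark 4.* Let $\delta\le e^{-1/b}$, with $b$ small and the mesh as above. By Theorems 1 and 2, the best condition number lies between $e^{c/b}$ and $e^{C/b}$ for every coarse dimension up to $cb^{-d-1}$. It is at most $1+e^{-1/b}$ once the dimension reaches $Cb^{-d-1}$.

## 5 MINRES iteration counts

A large condition number does not by itself force slow convergence. However, a polynomial in the preconditioned matrix is again a two-level operator, so Theorem 3 also restricts iteration counts.

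**Theorem 4.** *Let $\mathcal M$ have reach $b\le1$ and coarse space $V_0$, and let $h^2+\tau\le c_r\delta b^2$. Apply MINRES to (1) with $\mathcal P^{-1}=\operatorname{diag}(\mathcal M,G^{-1})$. If $m$ steps halve the $\mathcal P^{-1}$-norm of every initial residual, then*
$$mb\ge c_r\qquad\text{or}\qquad m\dim V_0\ge c_r\,D(mb,\delta).$$
*In particular, if $\delta\le e^{-1/b}$, then $m^{d+2}(1+\dim V_0)\ge c_r\,b^{-d-1}$.*

*Proof.* Write
$$\mathcal B=\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}=\begin{bmatrix}X&Y\\Y^T&-I\end{bmatrix},\qquad X=\mathcal M^{1/2}EK^{-1}E^T\mathcal M^{1/2}.$$
By (2), $YY^T\le(\mu-1)X$. Taking Schur complements gives $\mathcal B+\mu I\ge0$ and
$$\mu^{-1}X^{-1}\le(\mathcal B^{-1})_{11}\le X^{-1},\qquad\big((\mathcal B+2\mu I)^{-1}\big)_{11}\le2X^{-1}.$$

For $-1<t\le0$, the diagonal blocks of $\mathcal B-tI$ are definite with opposite signs, so this matrix is invertible. The negative eigenvalues of $\mathcal B$ therefore lie in $[-\mu,-1]$. Consequently $1/|t|\le1/t+4\mu/(t+2\mu)$ on the spectrum, and
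$$(|\mathcal B|^{-1})_{11}\le9\mu X^{-1}.$$

For a symmetric matrix, the worst residual reduction after $m$ steps equals the minimum of $\|\pi(\mathcal B)\|$ over polynomials of degree at most $m$ with $\pi(0)=1$; see [6]. Taking a power of the optimal polynomial, we obtain a polynomial $1-tq(t)$ of degree at most $m'=m\lceil\log_2(18\mu^2)\rceil$ that is bounded by $1/(18\mu^2)$ on the spectrum. Then $\pm(\mathcal B^{-1}-q(\mathcal B))\le|\mathcal B|^{-1}/(18\mu^2)$, and hence
$$\frac1{2\mu}X^{-1}\le q(\mathcal B)_{11}\le\frac32X^{-1}.$$
It follows that
$$\mathcal M'=\mathcal M^{1/2}q(\mathcal B)_{11}\mathcal M^{1/2}=\big(q(\mathcal P^{-1}\mathcal A)\mathcal P^{-1}\big)_{11}$$
is symmetric positive definite, with $\kappa(\mathcal M')\le3\mu$.

The matrix $\mathcal M-\mathcal M_b$ has rank at most $2\dim V_0$, and $\mathcal A$ couples only neighboring time levels. Evaluate $q(\mathcal P^{-1}\mathcal A)\mathcal P^{-1}$ by Horner's rule, keeping each intermediate result as a banded matrix plus a remainder. Each of the $m'$ steps adds at most $b+\tau\le2b$ to the bandwidth and at most $2\dim V_0$ to the rank of the remainder.

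Thus $\mathcal M'$ has reach $2m'b$ and a coarse space of dimension at most $2m'\dim V_0$. Theorem 3 with $\gamma=3\mu$ gives the stated alternative. For the last claim, note that $D(mb,\delta)\ge(mb)^{-d-1}$ when $\delta\le e^{-1/b}$. $\square$

*Remark 5.* Coarse spaces of dimension $O(b^{-1-d/2})$ suffice for $\delta=1$. For $\delta\le e^{-1/b}$, Theorem 4 shows that every space of that size requires at least a constant multiple of $b^{-d/(2d+4)}$ iterations. This is a worst-case bound over initial residuals, and we do not claim that its exponent is sharp.
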